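# THE SUPPORT OF SPARSE OPTIMAL CONTROLS FOR THE HEAT EQUATION WITH TWO-SIDED CONTROL AND MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed control problem for the linear heat equation is studied. The tracking functional contains a positive Tikhonov term and $\kappa$ times the $L^1$-norm of the control. The control and its difference from the state are confined to fixed intervals with zero in their interior. Let $\varphi_0$ be the adjoint state of the zero control. For every time horizon and every square integrable target, the measure of the support of the optimal control, integrated over all sparse parameters larger than $\kappa$, is shown to lie between two constant multiples of $\|(|\varphi_0|-\kappa)_+\|_{L^1}$. The constants depend neither on $\kappa$ nor on the target, and nothing is assumed about active sets. For fixed $\kappa$, the support is compared with the level sets of $|\varphi_0|$, with error exponents that cannot be improved in general. We also find the largest horizon for which the classical pointwise sparsity relation holds for all targets.

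*Key words and phrases.* Heat equation, sparse control, measure of the support, mixed control-state constraints.

## 1. Introduction.

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with boundary $\Gamma$, let $T>0$, and put $Q=\Omega\times(0,T)$. We ask how large the support of the optimal control is, and where it lies, for the problem

$$\min J(y,u):=\int_Q\Big(\frac12|y-y_Q|^2+\frac\nu2|u|^2+\kappa|u|\Big)\,dx\,dt \tag{1.1}$$

with the state equation

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\Gamma\times(0,T),\qquad y(\cdot,0)=0, \tag{1.2}$$

and the four inequalities

$$u_a\le u\le u_b,\qquad u_c+y\le u\le u_d+y\qquad\text{a.e. in }Q. \tag{1.3}$$

Throughout, $y_Q\in L^2(Q)$, $\nu>0$, $\kappa>0$, and the bounds are constants $u_a,u_c\in[-\infty,0)$ and $u_b,u_d\in(0,\infty]$. An infinite bound means that the inequality is absent. At least one of $u_a,u_c$ and at least one of $u_b,u_d$ is finite.

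**Remark 1.1.** Our starting point is the paper [3] of Casas and Tröltzsch, where $u_c=-\infty$ and $y_Q\in L^q(Q)$ with $q>N/2+1$. Their Assumption 3.2 requires the constant control $u_a$ to be feasible. Its state is $u_at$, so this assumption means $T\le1+u_d/|u_a|$. We impose none of these three restrictions.

Under box constraints, the optimal control $\bar u$ and the adjoint state $\bar\psi$ are linked by

$$\bar u(x,t)=0\iff|\bar\psi(x,t)|\le\kappa, \tag{1.4}$$

see Stadler [12] and Casas, Herzog and Wachsmuth [1] for elliptic equations. The main result of [3], Theorem 3.8 there, states a weakened form of (1.4) for all $\kappa$. For sufficiently large $\kappa$, it gives (1.4) itself and eventually $\bar u=0$. Boundary control is treated in [2]. The full system (1.3) is left open in [3]. It is taken up for a semilinear equation in [4], under a structural condition on almost active sets that is verified there for large $\kappa$. Relations such as (1.4) involve the unknown solution and its multipliers, so they do not tell in advance how sparse a nonzero optimal control is.

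Our main result, Theorem 3.6, answers this question in terms of the data. Let $\varphi_0$ solve

$$-\partial_t\varphi_0-\Delta\varphi_0=-y_Q,\qquad\partial_n\varphi_0=0,\qquad\varphi_0(\cdot,T)=0,$$

and let $\bar u_k$ be the optimal control for the sparse parameter $k$. We prove that, for all $\kappa\ge0$,

$$\frac1C\int_Q(|\varphi_0|-\kappa)_+\ \le\ \int_\kappa^\infty\big|\{\bar u_k\ne0\}\big|\,dk\ \le\ C\int_Q(|\varphi_0|-\kappa)_+, \tag{1.5}$$

where $C$ is independent of $\kappa$ and $y_Q$. The vanishing of the control for large parameters is the case in which the outer terms are zero. The theorem also identifies the zero set for every $\kappa$, locates the support by level sets of $|\varphi_0|$, and shows that the ratio of the two integrals in (1.5) tends to one as $\kappa\uparrow\|\varphi_0\|_\infty$, provided that $|\varphi_0|$ equals its essential supremum only on a null set.

We are not aware of an earlier estimate like (1.5), even for box constraints alone. For elliptic problems with such constraints, the threshold $\|\varphi_0\|_\infty$ appears in [12], and the dependence of the solution on the parameters is studied in [13]. Predicting zeros from the data is also the idea of the screening rules for the finite-dimensional lasso [8].

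Two difficulties have to be overcome. First, the admissible interval for $u(x,t)$ may shrink to a point, so that (1.3) hides pure state constraints. We allow measures in the adjoint equation on the set where this happens. For ordinary differential equations, this form of multiplier rule is due to Dubovitskii and Milyutin, see [7]. Away from that set, we localize the argument of Rösch and Tröltzsch [11] and of [4].

Second, the difference $\bar\psi-\varphi_0$ must be controlled for all parameters above $\kappa$ simultaneously. Theorem 3.5 provides a pointwise majorant through a fixed positive operator. This is the main step towards (1.5).

One point of [3] needs correction. Where $\bar y<-u_d$, the mixed constraint forces $\bar u<0$, however small $\bar\psi$ is. As a consequence, the implication $|\bar\psi|\le\kappa\Rightarrow\bar u=0$ and the projection formula in [3, Theorem 3.8] hold for all targets if and only if $T\le u_d/|u_a|$; see Remark 3.8 and Proposition 3.9.

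Our proofs use the linearity of (1.2) and $\nu>0$, and the constants depend on $\nu$ and $T$. Semilinear equations are not covered.

## 2. Well-posedness and bounds for the states.

### 2.1. The solution operator.

We write $\|\cdot\|_p$ for the norm of $L^p(Q)$, $|D|$ for Lebesgue measure, and $\|\eta\|$ for the total variation of a measure. Relations between measurable functions or sets are understood up to null sets. The positive constants $C,C_0,C_1,\varepsilon_0,\varepsilon_1$ depend only on $\Omega,T,\nu$ and the four bounds, and $C$ may change from line to line. We put

$$\gamma=\frac2{N+2},\qquad m=\min\{1,|u_a|,u_b,|u_c|,u_d\}.$$

Let $Su$ be the weak solution of (1.2), and let $S^*$ be the adjoint of $S$ in $L^2(Q)$. Then $\varphi_0=-S^*y_Q$. For large finite $p$, the operator $S$ maps $L^p(Q)$ continuously into $C(\bar Q)$, see [6] or [3, proof of Lemma 3.3]. For a Radon measure $\eta$ on $\bar Q$, we can therefore define $S^*\eta\in L^1(Q)$ by

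$$\int_Q(S^*\eta)\,v=\int_{\bar Q}Sv\,d\eta\qquad\forall v\in L^\infty(Q).$$

The following facts are proved in the Appendix.

**Lemma 2.1.**

(i) *$S$ and $S^*$ preserve nonnegativity. They act on every $L^p(Q)$, $1\le p\le\infty$, and their $n$-th powers have norm at most $T^n/n!$. Moreover, $\|S^*\eta\|_1\le T\|\eta\|$.*

(ii) *For each $\tau>0$ there is a positive linear operator $S_\tau$, of norm at most $\tau$ on every $L^p(Q)$, such that $Sv\le S_\tau v+C\tau^{-N/2}\|v\|_1$ for $v\ge0$.*

(iii) *We have $\|Sv\|_\infty\le C\|v\|_\infty^{1-\gamma}\|v\|_1^\gamma$, and $\int_D|S^*v|\le C|D|^\gamma\|v\|_1$ for measurable $D\subset Q$.*

(iv) *$S^*:L^p(Q)\to L^r(Q)$ is bounded if $0\le1/p-1/r<\gamma$. If $\eta$ is concentrated at positive distance from $D$, then $S^*\eta\in L^\infty(D)$.*

(v) *A function $v\in L^2(Q)$ vanishes a.e. on every set on which $Sv$ or $S^*v$ is constant.*

### 2.2. The reduced problem.

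The functions $\alpha(s)=\max\{u_a,u_c+s\}$ and $\beta(s)=\min\{u_b,u_d+s\}$ are real valued, nondecreasing and $1$-Lipschitz. The feasible set is

$$U_{ad}=\{u\in L^2(Q):\ \alpha(Su)\le u\le\beta(Su)\}.$$

On this set we minimize $f_\kappa(u)=J(Su,u)$, which satisfies

$$f_\kappa(u)-f_\kappa(0)=\frac12\|Su\|_2^2+\frac\nu2\|u\|_2^2+\int_Q(\varphi_0u+\kappa|u|). \tag{2.1}$$

Define the times

$$T_-=\int_0^{u_d}\frac{ds}{|\alpha(-s)|},\qquad T_+=\int_0^{|u_c|}\frac{ds}{\beta(s)},\qquad T_*=\min\{T_-,T_+\}\in(0,\infty].$$

In the setting of [3], $T_*=u_d/|u_a|$.

**Lemma 2.2.** *There is $M>0$, depending only on $T$ and the bounds, such that $\|u\|_\infty\le M$ for all $u\in U_{ad}$. Moreover, $-u_d<Su<-u_c$ at all times $t<T_*$.*

*Proof.* Let $z_-'=\alpha(z_-)$ and $z_+'=\beta(z_+)$ with $z_\pm(0)=0$. For $y=Su$, the function $w=z_--y$ satisfies $\partial_tw-\Delta w\le|w|$. Testing with $w_+$ and using Gronwall's lemma gives $y\ge z_-$. In the same way, $y\le z_+$.

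The function $z_-$ decreases strictly and reaches $-u_d$ at time $T_-$. The function $z_+$ increases strictly and reaches $-u_c$ at time $T_+$. Finally, $\alpha(z_-(T))\le u\le\beta(z_+(T))$. $\square$

**Lemma 2.3.** *There is a unique optimal control $\bar u=\bar u_\kappa$. It depends continuously in $L^2(Q)$ on $(\kappa,y_Q)$.*

*Proof.* The set $U_{ad}$ is closed and convex and contains $0$, and $f_\kappa$ is continuous and strongly convex. Adding the variational inequalities for two sets of data gives

$$\nu\|\bar u-\bar u'\|_2\le T\|y_Q-y_Q'\|_2+|Q|^{1/2}|\kappa-\kappa'|.\qquad\square$$

## 3. Optimality conditions and the support of optimal controls.

Let $\bar y=S\bar u_\kappa$. We call $A_\kappa=\{\bar u_\kappa\ne0\}$ the support of the optimal control. It will be compared with the following quantities, which are defined for all real $\kappa$:

$$L_\kappa=\{|\varphi_0|>\kappa\},\qquad e_\kappa=(|\varphi_0|-\kappa)_+,\qquad E(\kappa)=\|e_\kappa\|_1=\int_\kappa^\infty|L_k|\,dk.$$

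Put $\kappa^*=\|\varphi_0\|_\infty\in[0,\infty]$. The function $E$ is nonincreasing and $|Q|$-Lipschitz. It is positive exactly for $\kappa<\kappa^*$ and tends to zero as $\kappa\uparrow\kappa^*$.

### 3.1. A multiplier rule.

The admissible interval for the control collapses on the compact set $K=K_c\cup K_d$, where

$$K_c=\{(x,t)\in\bar Q:\bar y=u_b-u_c\},\qquad K_d=\{(x,t)\in\bar Q:\bar y=u_a-u_d\}.$$

**Definition 3.1.** A *multiplier system* for $\bar u$ consists of

- a function $\bar\lambda$ with $|\bar\lambda|\le1$ and $\bar\lambda\bar u=|\bar u|$;
- nonnegative $\mu_a,\mu_b,\mu_c,\mu_d\in L^1(Q)$, where $\mu_i$ vanishes wherever the inequality containing $u_i$ is strict or absent;
- nonnegative Radon measures $\eta_c$ on $K_c$ and $\eta_d$ on $K_d$;

such that the adjoint state

$$\bar\psi=\varphi_0+S^*(\bar y+\mu_c+\eta_c-\mu_d-\eta_d) \tag{3.1}$$

satisfies

$$\bar\psi+\nu\bar u+\kappa\bar\lambda+\mu_b+\mu_d-\mu_a-\mu_c=0\quad\text{a.e. in }Q. \tag{3.2}$$

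The two theorems of this subsection are proved in Section 4, which does not use Sections 3.2 and 3.3.

**Theorem 3.2.** *The set $K$ has measure zero, and a multiplier system exists. If $\kappa^*<\infty$, then for every multiplier system the functions $\bar\psi$ and $\mu_i$ are essentially bounded on compact subsets of $\bar Q\setminus K$.*

The control value zero is strictly admissible on the set

$$Z_\kappa=\{(x,t)\in Q:\ -u_d<\bar y(x,t)<-u_c\}.$$

**Lemma 3.3 (Pointwise relations).** *For every multiplier system,*

$$\bar u=0\iff|\bar\psi+\mu_d-\mu_c|\le\kappa\qquad\text{a.e. in }Q. \tag{3.3}$$

*Put $g_\kappa=\nu|\bar u|+\mu_a+\mu_b+\mu_c+\mu_d$. Then, a.e. in $Z_\kappa$,*

$$\bar\psi=-(\kappa+g_\kappa)\bar\lambda,\qquad g_\kappa=(|\bar\psi|-\kappa)_+,\qquad g_\kappa=0\iff\bar u=0. \tag{3.4}$$

*Proof.* We have $\mu_a=0$ where $\bar u\ge0$, and $\mu_b=0$ where $\bar u\le0$. By (3.2), the function $\bar\psi+\mu_d-\mu_c$ is therefore less than $-\kappa$ where $\bar u>0$, greater than $\kappa$ where $\bar u<0$, and equal to $-\kappa\bar\lambda$ where $\bar u=0$. This proves (3.3).

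In $Z_\kappa$ we also have $\mu_c=0$ where $\bar u\ge0$, and $\mu_d=0$ where $\bar u\le0$. The same three cases give (3.4). $\square$

**Definition 3.4.** For a given target, the parameter $\kappa$ is *non-forcing* if $|Q\setminus Z_\kappa|=0$.

In that case $-u_d\le\bar y\le-u_c$ on $\bar Q$ by continuity. Hence $K=\emptyset$ and $\eta_c=\eta_d=0$.

**Theorem 3.5 (Uniform estimates).**

(i) *For every $\kappa>0$ and every multiplier system,*

$$\|\bar u\|_1+\sum_i\|\mu_i\|_1+\|\eta_c\|+\|\eta_d\|\le C\,E(\kappa).$$

(ii) *There are $\varepsilon_0,C_0>0$ such that a parameter $k>0$ is non-forcing in each of the following cases: $T\le T_*$; $E(k)\le\varepsilon_0$; $k\ge\kappa+C_0E(\kappa)$ for some $\kappa\ge0$.*

(iii) *There is a positive linear operator $R$, independent of $\kappa$ and $y_Q$ and of norm at most $C$ on every $L^p(Q)$, such that*

$$|\bar\psi-\varphi_0|\le S^*Re_\kappa\quad\text{a.e. in }Q$$

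*for every non-forcing $\kappa$ and every multiplier system.*

### 3.2. Size and location of the support.

For $\delta>0$, the set

$$B_{\kappa,\delta}=(A_\kappa\setminus L_{\kappa-\delta})\cup(L_{\kappa+\delta}\setminus A_\kappa)$$

consists of the points at which the prediction $L_{\kappa+\delta}\subset A_\kappa\subset L_{\kappa-\delta}$ is wrong.

**Theorem 3.6 (Sparsity).** *Let the standing assumptions of Section 1 hold. The constants below depend neither on $\kappa$ nor on $y_Q$.*

(i) *(Zero set.) For every $\kappa>0$ and every multiplier system,*

$$\{\bar u=0\}=\big(Z_\kappa\cap\{|\bar\psi|\le\kappa\}\big)\cup\{\bar y=-u_d\}\cup\{\bar y=-u_c\}, \tag{3.5}$$

*and a.e. in $Z_\kappa$*

$$\bar\lambda=\max\{-1,\min\{1,-\bar\psi/\kappa\}\}. \tag{3.6}$$

*If $T\le T_*$ or $E(\kappa)\le\varepsilon_0$, then (1.4) and (3.6) hold a.e. in $Q$.*

(ii) *(Size.) We have $\bar u_\kappa=0$ if and only if $\kappa\ge\kappa^*$. For all $\kappa\ge0$,*

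$$C^{-1}E(\kappa)\le\int_\kappa^\infty|A_k|\,dk\le C\,E(\kappa). \tag{3.7}$$

(iii) *(Location.) For all $\kappa,\delta>0$,*

$$|B_{\kappa,\delta}|\le C\,E(\kappa)/\delta. \tag{3.8}$$

*If $\kappa$ is non-forcing, in particular if $T\le T_*$ or $E(\kappa)\le\varepsilon_0$, then*

$$|B_{\kappa,\delta}|\le C\big(E(\kappa)/\delta\big)^{1+2/N}. \tag{3.9}$$

*For such $\kappa$ and any $p>N/2+1$, the set $B_{\kappa,\delta}$ is null if $\delta\ge C_p\|e_\kappa\|_p$, where $C_p$ depends also on $p$.*

(iv) *(Asymptotics.) Suppose that $\{|\varphi_0|=\kappa^*\}$ is a null set. This holds if $\kappa^*=\infty$ or if $y_Q\ne0$ a.e. Then*

$$\int_\kappa^\infty|A_k\,\triangle\,L_k|\,dk=o(E(\kappa))\qquad\text{as }\kappa\uparrow\kappa^*. \tag{3.10}$$

*In particular, $\int_\kappa^\infty|A_k|\,dk\,/\,E(\kappa)\to1$.*

*Proof.* The integrands are measurable. Indeed, by Lemma 2.3 the functions $k\mapsto|A_k|$ and $k\mapsto|A_k\cap L_k|=|\{\bar u_ke_k\neq0\}|$ are lower semicontinuous.

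**Part (i).** In $Z_\kappa$, the claims follow from (3.4). Where $\bar y<-u_d$, we have $\bar u\le u_d+\bar y<0$. Where $\bar y>-u_c$, we have $\bar u>0$. On the two remaining level sets, $\bar u=0$ by Lemma 2.1(v). The last assertion follows from Theorem 3.5(ii).

**A common majorant.** Fix $\kappa\ge0$, and put $E=E(\kappa)$ and $\zeta=S^*Re_\kappa\ge0$. By Lemma 2.1(iii),

$$\int_D\zeta\le CE\,|D|^\gamma\qquad\text{for all measurable }D\subset Q. \tag{3.11}$$

For each $k>0$ choose a multiplier system, with adjoint state $\bar\psi_k$. For $k\ge\kappa$ we have $e_k\le e_\kappa$. Since $S^*R$ is positive, Theorem 3.5(iii) and (3.4) give

$$|\bar\psi_k-\varphi_0|\le\zeta,\qquad\{|\varphi_0|-\zeta>k\}\subset A_k\subset\{|\varphi_0|+\zeta>k\} \tag{3.12}$$

for every non-forcing $k\ge\kappa$.

**Part (ii).** If $\kappa\ge\kappa^*$, then $E=0$, and $\bar u_\kappa=0$ by Theorem 3.5(i). Conversely, if $\bar u_\kappa=0$, then all $\mu_i$ and $\eta_i$ vanish and $\bar\psi=\varphi_0$. Hence (3.2) yields $\kappa^*\le\kappa$.

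It remains to prove (3.7) for $E>0$. Write $I=\int_\kappa^\infty|A_k|\,dk$.

*Upper bound.* All $k\ge\kappa+C_0E$ are non-forcing. For these we use (3.12), and for the others $|A_k|\le|Q|$. This gives

$$I\le C_0|Q|E+\int_Q(|\varphi_0|+\zeta-\kappa)_+\le C_0|Q|E+E+\|\zeta\|_1\le CE.$$

*Lower bound for $E\le\varepsilon_0$.* Now every $k>\kappa$ is non-forcing. Integrating the first inclusion in (3.12) gives $I\ge\int_Q(e_\kappa-\zeta)_+$.

By (3.4) and (3.12), the function $g_k$ vanishes outside $A_k$ and satisfies

$$g_k\le e_\kappa+\zeta\le(e_\kappa-\zeta)_++2\zeta.$$

Hence $\|g_k\|_1\le I+CE|A_k|^\gamma$ by (3.11). On the other hand, $e_k\le g_k+|\bar\psi_k-\varphi_0|$, and (3.1) shows that $\|\bar\psi_k-\varphi_0\|_1\le C\|g_k\|_1$. Therefore

$$E(k)\le C\big(I+E|A_k|^\gamma\big)\qquad\forall k>\kappa.$$

On the interval $(\kappa,\kappa+E/(2|Q|))$ we have $E(k)\ge E/2$. This interval contains a $k$ with $|A_k|\le2|Q|I/E$. Inserting this $k$, we find

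$$1\le C\big(I/E+(I/E)^\gamma\big).$$

Thus $I\ge E/C$.

*Lower bound for $E>\varepsilon_0$.* Choose $\kappa'>\kappa$ with $E(\kappa')=\varepsilon_0$. The previous case, applied at $\kappa'$, gives $I\ge\varepsilon_0/C$.

Next consider

$$V(k)=\max_{u\in U_{ad}}\big(f_k(0)-f_k(u)\big),\qquad k\ge0.$$

By (2.1), $V$ is convex and Lipschitz, the number $-\|\bar u_k\|_1$ is a subgradient at $k>0$, and $0\le V(k)\le ME(k)\to0$ as $k\to\infty$. Consequently,

$$V(\kappa)=\int_\kappa^\infty\|\bar u_k\|_1\,dk\le MI.$$

With $\theta=m/(1+T)$, the control $u=-\theta\operatorname{sign}(\varphi_0)\chi_{L_\kappa}$ satisfies $|u|\le m$ and $|u-Su|\le m$, so it is feasible. Inserting it in (2.1) gives $V(\kappa)\ge\theta E-C$. Hence $\theta E\le MI+C$. Since $I\ge\varepsilon_0/C$, the right-hand side is at most $CI$. This completes the proof of (3.7).

**Part (iii).** Put $\sigma=\bar\psi+\mu_d-\mu_c$. By (3.3), $|\sigma-\varphi_0|>\delta$ on $B_{\kappa,\delta}$. By (3.1) and Theorem 3.5(i), $\|\sigma-\varphi_0\|_1\le CE$. This proves (3.8).

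If $\kappa$ is non-forcing, then (3.12) shows that $\zeta>\delta$ on $B_{\kappa,\delta}$. Hence

$$\delta|B_{\kappa,\delta}|\le CE|B_{\kappa,\delta}|^\gamma.$$

This is (3.9), because $1/(1-\gamma)=1+2/N$. The last claim follows from $\|\zeta\|_\infty\le C_p\|e_\kappa\|_p$, see Lemma 2.1(iv).

**Part (iv).** The condition $y_Q\ne0$ a.e. is sufficient by Lemma 2.1(v).

For $\kappa$ close to $\kappa^*$, all $k\ge\kappa$ are non-forcing. By (3.12), we then have $\big||\varphi_0|-k\big|\le\zeta$ on $A_k\triangle L_k$. Put $H_\kappa=\{|\varphi_0|+\zeta\ge\kappa\}$. Fubini's theorem and (3.11) give

$$\int_\kappa^\infty|A_k\triangle L_k|\,dk\le2\int_{H_\kappa}\zeta\le CE(\kappa)|H_\kappa|^\gamma.$$

For fixed $\kappa'<\kappa$, Chebyshev's inequality yields

$$|H_\kappa|\le|L_{\kappa'}|+\frac{CE(\kappa)}{\kappa-\kappa'}.$$

Let first $\kappa\uparrow\kappa^*$ and then $\kappa'\uparrow\kappa^*$. By assumption $|L_{\kappa'}|\to0$, so $|H_\kappa|\to0$. $\square$

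**Corollary 3.7.** (i) *For all $p\in[1,\infty)$, with the constant of (3.7),*

$$C^{-1}\|\varphi_0\|_p^p\le p\int_0^\infty k^{p-1}|A_k|\,dk\le C\|\varphi_0\|_p^p.$$

(ii) *Let $b,r>0$. Suppose that, as $\kappa\uparrow\kappa^*$, either $\kappa^*<\infty$ and $|L_\kappa|\sim b(\kappa^*-\kappa)^r$, or $\kappa^*=\infty$ and $|L_\kappa|\sim b\kappa^{-r}$. Then*

$$|A_\kappa\triangle L_\kappa|=o(|L_\kappa|),\qquad\text{and hence}\qquad|A_\kappa|\sim|L_\kappa|.$$

*Proof.* (i) For $p=1$, take $\kappa=0$ in (3.7). For $p>1$, integrate (3.7) against $p(p-1)\kappa^{p-2}\,d\kappa$.

(ii) Put $l=\kappa^*-\kappa$ in the first case and $l=\kappa$ in the second. In the second case $r>2$, because $\varphi_0\in L^2(Q)$. In both cases, $E(\kappa)=O(l|L_\kappa|)$. For fixed $\varepsilon\in(0,1)$, estimate (3.9) gives

$$|A_\kappa\triangle L_\kappa|\le|L_{\kappa-\varepsilon l}|-|L_{\kappa+\varepsilon l}|+O\big(|L_\kappa|^{1+2/N}\big).$$

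Divide by $|L_\kappa|$, let $\kappa\uparrow\kappa^*$, and then let $\varepsilon\downarrow0$. $\square$

For example, suppose that $|\varphi_0|\in C(\bar Q)$ attains its maximum at only one point, that this point lies in $Q$, and that $|\varphi_0|$ is $C^2$ near it with a nonsingular space-time Hessian $\mathcal H$. If $b_{N+1}$ is the volume of the unit ball of $\mathbb R^{N+1}$, then

$$|A_\kappa|\sim b_{N+1}|\det\mathcal H|^{-1/2}\big(2(\kappa^*-\kappa)\big)^{(N+1)/2}.$$

**Remark 3.8.** The multipliers of [3] form a multiplier system with $\mu_c=0$ and $\eta_c=\eta_d=0$, so Theorem 3.6 applies to them. There $\kappa^*<\infty$ by Lemma 2.1(iv).

The implication $\bar u=0\Rightarrow\bar\psi\le\kappa$ of [3] follows from (3.3). The equivalence (1.4) holds for all $\kappa\ge\kappa^*-\varepsilon_0/|Q|$, and the exact threshold for $\bar u=0$ is $\kappa^*$.

The remaining claims of [3, Theorem 3.8] are the implication $|\bar\psi|\le\kappa\Rightarrow\bar u=0$ and formula (3.6), in all of $Q$ and for all $\kappa$. They hold for $T\le u_d/|u_a|$. By the next proposition they fail for larger $T$, including horizons allowed by Assumption 3.2 of [3].

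### 3.3. Sharpness.

**Proposition 3.9.**

(i) *Let $T>T_*$ and $\kappa>0$. For each of the two implications in (1.4), and for formula (3.6), there is a bounded target for which it fails on a subset of $Q$ of positive measure, for every multiplier system.*

(ii) *If $T>T_*$, the right-hand side of (3.8) cannot be replaced by $C(E(\kappa)/\delta)^r$ with $r>1$.*

(iii) *If $u_d<u_b$, the exponent in (3.9) cannot be increased. Moreover, for fixed $\kappa$ the ratio $|A_\kappa|/|L_0|$ is unbounded over the targets. Thus the integration in (3.7) cannot be omitted.*

*Proof.* In (i) and (ii) we may assume $T>T_-$, after changing the signs of $u,y,y_Q$ if necessary. We use targets that depend only on $t$. Spatial averaging then preserves $U_{ad}$ and does not increase $f_\kappa$. By uniqueness, $\bar u$ and $\bar y$ depend only on $t$, and

$$u_c+\bar y\le\bar y'=\bar u\le u_d+\bar y.$$

It follows that each of the inequalities $\bar y\le-u_d$, $\bar y<-u_d$ and $\bar y\ge-u_c$, once valid, remains valid until $T$.

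Fix $t_1\in(T_-,T)$ and a small $\varepsilon\in(0,t_1-T_-)$. Let $\tilde y=z_-$ on $[0,T_-+\varepsilon]$, with $z_-$ from the proof of Lemma 2.2, and let $\tilde y'=u_d+\tilde y$ afterwards. For small $\varepsilon$ we have $u_d+\tilde y\ge u_a$ on $[0,T]$. Hence $\tilde u=\tilde y'<0$ is feasible, and $\tilde y<-u_d$ on $(T_-,T]$.

**Part (i).** For $\omega\ge0$, take $y_Q=-\omega$ on $(0,t_1)$ and $y_Q=\kappa/(T-t_1)$ on $(t_1,T)$.

For $\omega=0$, replacing $\bar y$ by $\bar y_+$ preserves feasibility and does not increase the cost. So $\bar y\ge0$.

For large $\omega$ we have $\bar y(t_1)<-u_d$. Otherwise $\bar y\ge\max\{z_-,-u_d\}$ on $(0,t_1)$, and then

$$f_\kappa(\bar u)-f_\kappa(\tilde u)\ge\omega|\Omega|\int_0^{t_1}\big(\max\{z_-,-u_d\}-\tilde y\big)\,dt-O(1)>0.$$

By Lemma 2.3, there are therefore a value $\omega_1$ for which $u_a-u_d<\bar y(T)<-u_d$ and a value $\omega_2$ for which $\bar y(t_1)=-u_d$.

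For $\omega_1$, the persistence noted above gives $\bar y(T)\le\bar y<-u_c$, so $K=\emptyset$. By Theorem 3.2, all multipliers are bounded. Hence $\bar\psi=O(T-t)$. Near $T$ we thus have $|\bar\psi|<\kappa$, although $\bar u\le u_d+\bar y<0$ and $\bar\lambda=-1$.

For $\omega_2$, every feasible continuation after $t_1$ that depends only on $t$ satisfies $y\le-u_d<y_Q$. The feasible continuation $y=-u_d$, $u=0$ minimizes the integrand pointwise among these, so it is the optimal one. Again $K=\emptyset$, and $\mu_c=0$ for $t>t_1$. By (3.1),

$$\bar\psi(x,t)\le-\Big(u_d+\frac\kappa{T-t_1}\Big)(T-t)\qquad\text{for }t>t_1.$$

For $t$ slightly larger than $t_1$, this gives $\bar\psi<-\kappa$, although $\bar u=0$.

**Part (ii).** Let $\omega>0$, and let $\kappa\ge\omega\max\{1,M\}$ be so large that $t_2:=T-1/\kappa>t_1$. Take $y_Q=-\kappa(\kappa+\omega)\chi_{(t_2,T)}$. Then

$$\varphi_0=(\kappa+\omega)\min\{1,\kappa(T-t)\},\qquad E(\kappa)\le\omega|Q|.$$

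Splitting the integral in (2.1) at $t_2$, we obtain

$$\omega\bar y(t_2)-1\le\frac{f_\kappa(\bar u)-f_\kappa(0)}{|\Omega|}\le\frac{f_\kappa(\tilde u)-f_\kappa(0)}{|\Omega|}\le\omega\tilde y(t_1)+C.$$

Since $\tilde y(t_1)<-u_d$, we can fix $\omega$ so that $\bar y(t_2)<-u_d$ for all such $\kappa$. Then $\bar u<0$ on $(t_2,T)$, whereas $|\varphi_0|\le\kappa/2$ for $T-t\le1/(4\kappa)$. With $\delta=\kappa/2$, it follows that

$$|B_{\kappa,\delta}|\ge\frac{|\Omega|}{4\kappa},\qquad\frac{E(\kappa)}\delta\le\frac{2\omega|Q|}\kappa.$$

Letting $\kappa\to\infty$ proves the claim.

**Part (iii).** Fix $\kappa>0$ and $(x_0,t_0)\in Q$. Let $U\subset Q$ be a small neighborhood of this point, and let $0\le\rho\in C_c^\infty(U)$ with $\int\rho=1$. The target $y_Q=\theta(-\partial_t-\Delta)\rho$ gives $\varphi_0=-\theta\rho$ and $E(\kappa)\le\theta$.

By Theorem 3.5(i) and Lemma 2.1(iii), $\|\bar y\|_\infty\le C\theta^\gamma$. For small $\theta>0$, independently of $\rho$, the parameter $\kappa$ is therefore non-forcing, $|S^*\bar y|\le\kappa$, and $u_d+\bar y<u_b$. The last inequality implies $\mu_b=0$.

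By (3.4) and (3.1), $\mu_c\le(\bar\psi-\kappa)_+\le S^*\mu_c$. Iteration gives $\mu_c=0$. Now (3.1) and (3.2) yield

$$\bar\psi\le-\theta\rho+\kappa-S^*\mu_d,\qquad\mu_d\ge\theta\rho-2\kappa-\nu M.$$

In particular, $\int_U\mu_d\ge\theta/2$ if $U$ is small enough.

For small $\tau>0$, put

$$W=\{|x-x_0|^2<\tau,\ \ \tau<t_0-t<2\tau\},$$

and require also $U\subset\{|x-x_0|^2<\tau,\ |t-t_0|<\tau/2\}$. The kernel bound (5.2) gives $S^*\mu_d\ge c_N\theta\tau^{-N/2}$ on $W$, with $c_N>0$ depending only on $N$.

Given a small $\theta$, define $\tau$ by $c_N\theta\tau^{-N/2}=3\kappa$, and then choose $U$. On $W$ we have $\bar\psi\le-2\kappa$ and $\varphi_0=0$. Hence $W\subset A_\kappa\cap B_{\kappa,\kappa}$, and $|W|$ is a fixed multiple of $(\theta/\kappa)^{1+2/N}$. Letting $\theta\downarrow0$ proves the first claim. Shrinking $U$ for fixed $\theta$ proves the second, since $L_0\subset U$. $\square$

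## 4. Lagrange multipliers.

### 4.1. Existence.

*Proof of Theorem 3.2.* The function $d=\beta(\bar y)-\alpha(\bar y)$ is continuous and nonnegative on $\bar Q$, and its zero set is $K$. On $K$, feasibility gives $\bar u\in\{u_a,u_b\}$ a.e., whereas Lemma 2.1(v) gives $\bar u=0$ a.e. Hence $|K|=0$.

*Step 1: Multipliers in $L^\infty(Q)^*$.* By Lemma 2.2, the problem may be posed in $L^\infty(Q)$, where $u=0$ is a Slater point. For the inequalities that are present, define the slacks

$$r_a=\bar u-u_a,\quad r_b=u_b-\bar u,\quad r_c=\bar u-\bar y-u_c,\quad r_d=u_d+\bar y-\bar u.$$

The multiplier theorem for convex problems with a Slater point [10, §8.3, Theorem 1] provides nonnegative $\ell_i\in L^\infty(Q)^*$ with $\ell_i(r_i)=0$ such that $\bar u$ minimizes

$$f_\kappa(u)+(\ell_b-\ell_a)(u)+(\ell_d-\ell_c)(u-Su)$$

over $L^\infty(Q)$. For absent inequalities we put $\ell_i=0$. Positivity and $\ell_i(r_i)=0$ imply

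$$r_i\ge\varepsilon>0\ \text{ a.e. on }D\quad\Longrightarrow\quad\ell_i(\chi_D)=0. \tag{4.1}$$

Let $\hat\ell_i$ be the Radon measure representing $\ell_i$ on $C(\bar Q)$, and set $\bar\psi=\varphi_0+S^*(\bar y+\hat\ell_c-\hat\ell_d)$. Since $Sv$ is continuous for $v\in L^\infty(Q)$, the smooth part of the Lagrangian has the derivative

$$\Lambda(v)=\int_Q(\bar\psi+\nu\bar u)v+(\ell_b+\ell_d-\ell_a-\ell_c)(v).$$

Minimality gives $\Lambda(v)+\kappa(\|\bar u+v\|_1-\|\bar u\|_1)\ge0$ for all $v\in L^\infty(Q)$. In particular, $|\Lambda(v)|\le\kappa\|v\|_1$. Thus $\Lambda(v)=-\kappa\int_Q\bar\lambda v$ with $|\bar\lambda|\le1$, and the choice $v=-\bar u$ shows that $\bar\lambda\bar u=|\bar u|$. With $h=\bar\psi+\nu\bar u+\kappa\bar\lambda\in L^1(Q)$, we arrive at

$$(\ell_b+\ell_d-\ell_a-\ell_c)(v)=-\int_Qhv\qquad\forall v\in L^\infty(Q). \tag{4.2}$$

*Step 2: Densities outside $K$.* Let $D$ be a measurable subset of $Q_\varepsilon=\{d>2\varepsilon\}$. On $D'=D\cap\{\bar u\ge\alpha(\bar y)+\varepsilon\}$ we have $r_a,r_c\ge\varepsilon$. On $D\setminus D'$ we have $r_b,r_d\ge\varepsilon$. Applying (4.1) and (4.2) to these two sets gives

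$$\sum_i\ell_i(\chi_D)\le\int_D|h|.$$

Each set function $D\mapsto\ell_i(\chi_D)$ is therefore countably additive and absolutely continuous on $Q_\varepsilon$. Its density represents $\ell_i$ on all bounded functions that vanish outside $Q_\varepsilon$.

Since $|K|=0$, letting $\varepsilon\downarrow0$ defines functions $\mu_i\ge0$ a.e. in $Q$, with $\sum_i\mu_i\le|h|$. Equation (3.2) follows from (4.2), and $\mu_ir_i=0$ follows from (4.1).

*Step 3: The singular parts.* By Step 2, $\hat\ell_i=\mu_i\,dx\,dt$ on $\bar Q\setminus K$. For $i=c,d$, let $\eta_i$ be the restriction of $\hat\ell_i$ to $K$. Then (3.1) holds.

If $u_d$ is finite, then in a neighborhood of $K_c$

$$r_d\ge u_d+\bar y-u_b\ge(u_d-u_c)/2.$$

Testing with a continuous cutoff and using (4.1), we get $\eta_d(K_c)=0$. In the same way, $\eta_c(K_d)=0$. We have constructed a multiplier system.

*Step 4: Local boundedness.* Take any multiplier system, and let $\varphi_0$ be bounded. Outside $K$, an upper and a lower inequality cannot be active together. Hence (3.2) gives

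$$\sum_i\mu_i\le|\bar\psi|+\nu M+\kappa.$$

Suppose that the $\mu_i$ belong to $L^p$ on all compact subsets of $\bar Q\setminus K$, as they do for $p=1$. Given such a subset $D$, split the measure in (3.1) into its part on a compact neighborhood of $D$ in $\bar Q\setminus K$ and the remainder. Lemma 2.1(iv) shows that $\bar\psi$, and hence each $\mu_i$, belongs to $L^r(D)$ with $1/r=\max\{0,1/p-\gamma/2\}$. Finitely many repetitions give $r=\infty$. $\square$

### 4.2. Estimates uniform in the parameter and the target.

**Lemma 4.1.** *Every multiplier system satisfies*

$$\nu\|\bar u\|_2^2+m\Big(\sum_i\|\mu_i\|_1+\|\eta_c\|+\|\eta_d\|\Big)\le\int_Q(|\varphi_0|-\kappa)|\bar u|\le ME(\kappa). \tag{4.3}$$

*Proof.* Multiply (3.2) by $\bar u$ and integrate. Using (3.1), complementarity, and the values of $\bar y$ on $K_c$ and $K_d$, we find

$$\|\bar y\|_2^2+\nu\|\bar u\|_2^2+\sum_i|u_i|\,\|\mu_i\|_1+(u_b-u_c)\|\eta_c\|+(u_d-u_a)\|\eta_d\|=-\int_Q(\varphi_0\bar u+\kappa|\bar u|).$$

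Terms with an infinite bound are omitted, since their multipliers are zero. This identity implies (4.3). $\square$

For the control, (4.3) gives only the order $E(\kappa)^{1/2}$. The next lemma improves this to $E(\kappa)$. It is an $L^1$ estimate for an operator of the type that occurs in semismooth Newton methods, cf. [12].

**Lemma 4.2.** *For all measurable $a:Q\to[0,1]$ and all $u\in L^2(Q)$,*

$$\|u\|_1\le C\,\|\nu u+a\,S^*Su\|_1,$$

*with $C$ independent of $a$.*

*Proof.* Consider $\mathcal L_az=\nu z+S^*S(az)$ on $L^\infty(Q)$, and let $\mathcal L_az=w$. Testing with $az$ gives $\nu\int_Qaz^2\le\|w\|_\infty\|az\|_1$. Since $\|az\|_1^2\le|Q|\int_Qaz^2$, we obtain $\|az\|_1\le|Q|\|w\|_\infty/\nu$. By Lemma 2.1(i) and (ii),

$$\nu\|z\|_\infty\le\|w\|_\infty+T\big(\tau\|z\|_\infty+C\tau^{-N/2}\|az\|_1\big).$$

The choice $\tau=\nu/(2T)$ yields $\|z\|_\infty\le C\|w\|_\infty$.

The same bound holds for $\mathcal L_{\theta a}$, $0\le\theta\le1$, and $\mathcal L_0$ is invertible. By the method of continuity, $\mathcal L_a$ is invertible. For $z=\mathcal L_a^{-1}\operatorname{sign}u$, we conclude that

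$$\|u\|_1=\int_Qu\,\mathcal L_az=\int_Qz\,(\nu u+aS^*Su)\le C\|\nu u+aS^*Su\|_1.\qquad\square$$

*Proof of Theorem 3.5.* We begin with the second statement.

**Part (ii).** The case $T\le T_*$ follows from Lemma 2.2. By Lemmas 2.1(iii) and 2.2, there is $\varepsilon_1>0$ such that $\|\bar u_k\|_1\le\varepsilon_1$ implies $\|S\bar u_k\|_\infty<m$. Such a $k$ is non-forcing.

From (4.3), applied at $k$, we get

$$\|\bar u_k\|_1^2\le\frac{|Q|M}\nu E(k),\qquad(k-\kappa)\|\bar u_k\|_1\le\int_Q(|\varphi_0|-\kappa)|\bar u_k|\le ME(\kappa).$$

Hence we may take $\varepsilon_0=\nu\varepsilon_1^2/(|Q|M)$ and $C_0=M/\varepsilon_1$. If $E(\kappa)=0$, the third case is contained in the second.

**Part (i).** The multipliers are estimated by (4.3). If $E(\kappa)>\varepsilon_0$, then $\|\bar u\|_1\le M|Q|\le CE(\kappa)$.

Otherwise $\kappa$ is non-forcing. Put $s=\operatorname{sign}\bar u$ and $\tilde e=e_\kappa+S^*(\mu_c+\mu_d)$. Then $\|\tilde e\|_1\le CE(\kappa)$ by (4.3). Relations (3.4) and (3.1) show that

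$$\nu|\bar u|\le-s\bar\psi-\kappa\le\tilde e-s\,S^*S\bar u\qquad\text{on }A_\kappa.$$

Define $a=0$ where $\nu|\bar u|\le\tilde e$, and elsewhere

$$a=\frac{\nu|\bar u|-\tilde e}{-s\,S^*S\bar u}\in(0,1].$$

In both cases $|\nu\bar u+aS^*S\bar u|\le\tilde e$. Lemma 4.2 now gives $\|\bar u\|_1\le CE(\kappa)$.

**Part (iii).** Let $\kappa$ be non-forcing, and put $v=g_\kappa+S|\bar u|\in L^1(Q)$. By (3.1) and (3.4),

$$|\bar\psi-\varphi_0|\le S^*v,\qquad g_\kappa\le e_\kappa+S^*v.$$

Fix $\tau=\nu e^{-T}/2$. Since $\nu|\bar u|\le v$, Lemma 2.1(ii) and part (i) give

$$S|\bar u|\le\nu^{-1}S_\tau v+C_1E(\kappa).$$

Adding the last two inequalities, we obtain

$$v-S^*v\le e_\kappa+C_1\int_Qe_\kappa+\nu^{-1}S_\tau v. \tag{4.4}$$

The operator $P=(\mathrm{Id}-S^*)^{-1}=\sum_{n\ge0}(S^*)^n$ is positive and has norm at most $e^T$ on every $L^p(Q)$. Thus $\nu^{-1}PS_\tau$ is positive and has norm at most $1/2$. Applying $P$ to (4.4) and iterating gives $v\le Re_\kappa$, where

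$$Rw:=\sum_{n\ge0}(\nu^{-1}PS_\tau)^nP\Big(w+C_1\int_Qw\Big).$$

This operator has all the required properties, and $|\bar\psi-\varphi_0|\le S^*v\le S^*Re_\kappa$. $\square$

## 5. Appendix – Heat potentials.

The Neumann heat kernel $G(t,x,\xi)$ of a bounded Lipschitz domain is symmetric in $x$ and $\xi$, has integral one in $\xi$, and satisfies

$$0\le G(t,x,\xi)\le Ct^{-N/2}\exp\Big(-\frac{|x-\xi|^2}{Ct}\Big),\qquad0<t\le T, \tag{5.1}$$

see [5, Theorem 3.2.9]. The solution operator is

$$(Sv)(x,t)=\int_0^t\!\!\int_\Omega G(t-s,x,\xi)v(\xi,s)\,d\xi\,ds,$$

and $S^*$ is obtained by reversing time.

We also use an interior lower bound. Suppose that the closed ball of radius $2r$ about $x_0$ lies in $\Omega$. For $|x-x_0|<r$, $|\xi-x_0|<r$ and $0<t\le r^2/(2N)$,

$$G(t,x,\xi)\ge(4\pi t)^{-N/2}\big(e^{-|x-\xi|^2/(4t)}-e^{-r^2/(4t)}\big). \tag{5.2}$$

Indeed, $G$ dominates the Dirichlet kernel of this ball. By the maximum principle, the free kernel exceeds the Dirichlet kernel by at most its own maximum on the lateral boundary up to time $t$. For the stated times, this maximum is at most $(4\pi t)^{-N/2}e^{-r^2/(4t)}$.

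*Proof of Lemma 2.1.* (i) The heat semigroup is a positive contraction on each $L^p(\Omega)$, and $S^n$ has the kernel $G(t-s,x,\xi)(t-s)^{n-1}/(n-1)!$. Young's inequality in time gives the norm bounds. The bound for measures follows by duality.

(ii) Let $S_\tau$ be the part of the integral with $t-s<\tau$. Estimate the remaining part by (5.1).

(iii) As in Hedberg's argument [9], apply (ii) to $|v|$ and optimize by taking $\tau=(\|v\|_1/\|v\|_\infty)^\gamma$. This gives the first inequality. The second follows from

$$\int_D|S^*v|\le\int_Q|v|\,S\chi_D\le C|D|^\gamma\|v\|_1.$$

(iv) The right-hand side of (5.1), as a function of $(x-\xi,t)$, belongs to $L^s(\mathbb R^N\times(0,T))$ for $1\le s<1+2/N$. Young's inequality gives the first claim.

This function is also bounded outside each neighborhood of the origin. So for $v\in L^\infty(Q)$ vanishing outside $D$, the continuous function $|Sv|$ is bounded by a multiple of $\|v\|_1$ at any fixed positive distance from $D$. The second claim follows by duality.

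(v) By interior parabolic regularity, $y=Sv$ has $\partial_ty$ and all second spatial derivatives in $L^2_{loc}(Q)$. The weak derivatives of a Sobolev function vanish a.e. on its level sets. Apply this first to $y$, and then, for a.e. $t$, to each $\partial_{x_i}y(\cdot,t)$. It follows that $v=\partial_ty-\Delta y=0$ a.e. on each level set of $y$. Time reversal gives the statement for $S^*v$. $\square$
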